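# One Combination Short: Universality of Non-deterministic Reasoning Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuro-symbolic (NeSy) predictor can fit its labels perfectly while learning the wrong concepts. The theory of these *reasoning shortcuts* (RSs) largely assumes that the knowledge determines the label, so that only deterministic RSs need to be examined. We ask what the other RSs look like when the knowledge admits several labels. For disentangled predictors, we show that the answer changes completely with the removal of a single concept combination from the data. If every combination is observed, the optima form a disjoint union of rational polytopes indexed by symmetries, and RSs can be detected in quasi-polynomial time. If one combination is missing, the RSs can have the topology of any finite simplicial complex, and detecting them is complete for the existential theory of the reals. This holds with two concepts, purely logical knowledge, and no deterministic RS at all. A task can even have no RS and still admit a predictor whose concepts are always wrong and whose excess risk is doubly exponentially small, which exhaustive data rules out.

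## 1 Introduction

NeSy predictors such as DeepProbLog (DPL) [2] extract concepts from an input and derive a label from them using prior knowledge. Their concepts are meant to be inspected and reused, so it matters whether label supervision determines them. Marconato et al. [1] formalized its failure to do so as *reasoning shortcuts*: optima of the likelihood whose concepts are incorrect.

When the knowledge determines the label, every optimum is a mixture of deterministic ones [1, Proposition 3]. Finding RSs is then a finite combinatorial problem, and this underlies later identifiability results [3, 4] and verification tools [5, 6]. Many rules, however, leave a choice: a car facing an amber light may stop or go. The last part of the same proposition warns that such knowledge can produce optima that are not mixtures of deterministic ones. To our knowledge, these optima have not been characterized.

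We ask how complicated they can be, and how much selection bias it takes to make them so. We work with disentangled predictors, for which exhaustive data eliminated all RSs in the experiments of [1], while biased data did not. We find that the smallest possible bias already produces the greatest possible complexity.

**Contributions.** We: (*i*) Describe all optima under exhaustive data, for arbitrary knowledge, and bound the concept error of near-optimal predictors. (*ii*) Show that, with one combination missing, the RSs can reproduce the solution set of any bounded system of polynomial equations. (*iii*) Deduce that detecting RSs is $\exists\mathbb R$-complete, and that their absence gives only doubly exponentially weak guarantees. (*iv*) Show that both ambiguous knowledge and the missing combination are needed for this hardness.

**Table 1: Deciding whether a disentangled predictor has an RS.** The knowledge is given as a table.

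| Knowledge | Exhaustive data | One combination missing |
|---|---|---|
| Determines the label | quasi-polynomial (Proposition 2) | quasi-polynomial (Proposition 2) |
| May admit several labels | quasi-polynomial (Theorem 1) | **$\exists\mathbb R$-complete** (Corollary 4) |

## 2 NeSy Predictors with Ambiguous Knowledge

**Notation.** There are $k$ concepts with values in $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_k$, where each $\mathcal G_j$ is finite and has at least two elements. The knowledge $\mathsf K$ assigns to each $\mathbf c\in\mathcal G$ a nonempty set $L(\mathbf c)\subseteq\mathcal Y$ of admissible labels. Its *size* is $M=|\mathcal G||\mathcal Y|$. We write $U(\mathbf c)$ for the uniform distribution on $L(\mathbf c)$. As in [1], DPL predicts
$$p_\theta(\cdot\mid\mathbf x;\mathsf K)=\sum_{\mathbf c}p_\theta(\mathbf c\mid\mathbf x)\,U(\mathbf c).$$

**Assumptions.** Inputs $\mathbf X$ and labels are generated independently given the ground-truth concepts $\mathbf G$. We assume the following.

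- **A1.** The input determines $\mathbf G$.
- **W.** The model is well specified: given $\mathbf G=\mathbf g$, the label has distribution $U(\mathbf g)$.
- **D.** The extractor is disentangled in the sense of [1]: $p_\theta(\mathbf c\mid\mathbf g)=\prod_jP_j(g_j,c_j)$ for row-stochastic matrices $P_j$. It is otherwise unrestricted.

Assumption **A2** of [1] says, in this setting, that every $L(\mathbf c)$ is a singleton. We do *not* make it.

**Reasoning shortcuts.** For $\mathbf P=(P_1,\dots,P_k)$, put $(\mathbf PU)(\mathbf g)=\sum_{\mathbf c}\prod_jP_j(g_j,c_j)\,U(\mathbf c)$. By Jensen's inequality, the excess population log-loss of a predictor is at least
$$\mathcal E(\mathbf P)=\sum_{\mathbf g}p^*(\mathbf g)\,\mathsf{KL}\big[U(\mathbf g)\,\|\,(\mathbf PU)(\mathbf g)\big].$$
Equality holds when the extractor depends on $\mathbf x$ only through $\mathbf g$, which **A1** allows. The notion of RS from [1] therefore takes the following form.

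**Definition 1.** A tuple $\mathbf P$ is an *optimum* if $(\mathbf PU)(\mathbf g)=U(\mathbf g)$ for all $\mathbf g\in\mathsf{supp}(\mathbf G)$. An *RS* is an optimum other than $\mathbf I=(I,\dots,I)$. It is *deterministic* if all its entries are $0$ or $1$.

**Example 1.** A light is red, amber or green, and a pedestrian is present or absent. The car must stop if there is a pedestrian. Otherwise it must stop on red, must go on green, and may do either on amber. Even with exhaustive data, an extractor that reads amber as red or green with equal probability is optimal. There is no deterministic RS.

## 3 Reasoning Shortcuts under Exhaustive Data

**Slices and symmetries.** The *slice* $U_j(a)$ is the table obtained from $U$ by fixing concept $j$ to the value $a$. Call $a$ *redundant* if its slice is a convex combination of the slices of the other values of concept $j$. Amber is redundant in Example 1.

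Let $\Pi_j$ be the convex hull of the slices of concept $j$. For independent concepts with distributions $p_1,\dots,p_k$, the label distribution depends on $p_j$ only through $\pi_j(p_j)=\sum_ap_j(a)U_j(a)\in\Pi_j$. Hence $U$ induces a map $\hat U$ on $\Pi_1\times\dots\times\Pi_k$. Let $\Gamma$ be the group of tuples $\gamma=(\gamma_1,\dots,\gamma_k)$ of affine bijections $\gamma_j:\Pi_j\to\Pi_j$ with $\hat U\circ\gamma=\hat U$. It is finite, since $\gamma_j$ is determined by how it permutes the vertices of $\Pi_j$.

To measure near-optimality, we use
$$\mathsf{err}(\mathbf P)=\max_{j,a}\big(1-P_j(a,a)\big),\qquad \mathsf{res}(\mathbf P)=\max_{\mathbf g\in\mathsf{supp}(\mathbf G)}\|(\mathbf PU)(\mathbf g)-U(\mathbf g)\|_1 .$$

**Theorem 1.** *Suppose that $\mathsf{supp}(\mathbf G)=\mathcal G$.*

(*i*) *The set of optima is the disjoint union, over $\gamma\in\Gamma$, of the nonempty rational polytopes*
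$$\mathcal P_\gamma=\Big\{\mathbf P:\ \textstyle\sum_bP_j(a,b)\,U_j(b)=\gamma_j(U_j(a))\ \text{ for all } j,a\Big\}.$$

(*ii*) *There is no RS if and only if no value is redundant and no nontrivial tuple of permutations of $\mathcal G_1,\dots,\mathcal G_k$ preserves $U$. This can be decided in time quasi-polynomial in $M$.*

(*iii*) *If there is no RS, then $\mathsf{err}(\mathbf P)\le 2^{\mathrm{poly}(M)}\,\mathsf{res}(\mathbf P)$ for every $\mathbf P$.*

Proofs are given in Appendix A. The optimality equations have degree $k$, yet their solutions are described by a finite group and linear constraints. Example 1 thus exhibits the only mechanism that ambiguity adds under exhaustive data. By Pinsker's inequality, (*iii*) also bounds the concept error by $2^{\mathrm{poly}(M)}\sqrt{\mathcal E(\mathbf P)/\min_{\mathbf g}p^*(\mathbf g)}$.

## 4 Reasoning Shortcuts with One Missing Combination

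Removing one combination has little effect on deterministic RSs.

**Proposition 2.** *If $\mathsf{supp}(\mathbf G)$ omits at most one combination, the existence of a deterministic RS can be decided in time quasi-polynomial in $M$. Under **A2**, this decides the existence of any RS.*

Non-deterministic RSs behave very differently. A *basic system* $\Phi$ consists of variables $\xi_1,\dots,\xi_d\in[-1,1]$ and equations of the forms
$$\xi_i=1,\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i^2=\xi_j .$$
We write $V(\Phi)$ for its solution set. Any bounded system of polynomial equations and non-strict inequalities with integer coefficients can be put in this form by scaling and adding auxiliary variables (Appendix A.6).

**Theorem 3 (Universality).** *From a basic system $\Phi$, one can construct in polynomial time a knowledge $\mathsf K$ on two concepts and a combination $\mathbf g^0$ with the following properties.*

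(*i*) *If $\mathsf{supp}(\mathbf G)=\mathcal G$, there is no RS.*

(*ii*) *If $\mathsf{supp}(\mathbf G)=\mathcal G\setminus\{\mathbf g^0\}$, there is a homeomorphism from $V(\Phi)$ onto the set of RSs. It is given by rational functions and its inverse is affine, both with rational coefficients.*

(*iii*) *Each of these RSs is non-deterministic and, at every observed combination, gives probability zero to the correct concept vector.*

**Why one combination suffices.** With full support, optima can be composed, and this forces them to act invertibly on the information that the labels use. A missing combination allows one dimension of that information to be lost. The RSs we construct shift all the other dimensions toward the lost one. In doing so, the first concept may rescale dimension $l$ by a factor $z_l$, provided the second rescales it by $1/z_l$. We then add concept values that impose linear constraints on $z$ and on $1/z$. These suffice for polynomial equations, because the harmonic mean of $1+t$ and $1-t$ is $1-t^2$.

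Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems. It lies between NP and PSPACE.

**Corollary 4.** *For tasks with two concepts and exactly one missing combination:*

(*i*) *Deciding whether an RS exists is $\exists\mathbb R$-complete. It remains so when there is no deterministic RS, and no RS under exhaustive data.*

(*ii*) *Every finite simplicial complex is homeomorphic to the set of RSs of some task.*

(*iii*) *For every real algebraic number $\alpha$, some task has exactly one RS, and the entries of that RS generate the field $\mathbb Q(\alpha)$.*

(*iv*) *For every $d\ge2$, there is a task of size $\mathrm{poly}(d)$ with no RS, and a $\mathbf P$ with*
$$\mathsf{res}(\mathbf P)\le2^{-2^{d-2}},\qquad \mathcal E(\mathbf P)\le 2^{-2^{d-1}},$$
*that gives probability zero to the correct concept vector at every observed combination.*

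Point (*iv*) shows that Theorem 1(*iii*) fails as soon as one combination is removed.

**Remark 1 (Shared networks).** Theorem 3 and Corollary 4 also hold when one network predicts both concepts, so that $P_1=P_2$. Replace both value sets by $\mathcal G_1\sqcup\mathcal G_2$, keep the knowledge on $\mathcal G_1\times\mathcal G_2$, and give each of the other three blocks its own new label. The equations at the pairs $(a,a)$ force the shared matrix to preserve both parts, which recovers the original problem.

## 5 Consequences for Mitigation

**Verification.** Enumerating deterministic maps, as in [5, 6], does not certify a task with ambiguous knowledge. Under exhaustive data, Theorem 1 repairs this with one linear program per concept value. With a missing combination, no polynomial-time reduction to SAT can do so unless $\mathrm{NP}=\exists\mathbb R$.

**Data.** Nearly complete coverage gives no worst-case protection. In Theorem 3, a single additional combination separates a task whose optima are all correct from one with an optimum that is always wrong.

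**Reconstruction.** Under the content–style assumption of [1], perfect reconstruction requires distinct observed combinations to have concept distributions with disjoint supports (see the proof of their Proposition 6). Suppose $k\ge2$ and at most one combination is missing. Any two values of a concept then occur in two observed combinations that agree elsewhere. So the rows of each $P_j$ have disjoint supports, and $P_j$ is a permutation. Reconstruction therefore removes all the RSs of Theorem 3, although it leaves their deterministic count unchanged at zero.

## 6 Related Work

**Reasoning shortcuts.** Our starting point is Proposition 3(*iii*) of Marconato et al. [1]. Bortolotti et al. [3] show that excluding deterministic shortcuts gives identifiability even when the inference layer is learned. They assume deterministic knowledge and point out the difficulty of relaxing this. Wang et al. [11] give learnability conditions, mainly for deterministic knowledge, with an extension to known randomized transitions. Van Krieken et al. [10] describe the minima of the semantic loss under independence by cubical complexes. There, optimality is a condition on supports. Here, mixtures must reproduce exact probabilities.

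**Complexity and symmetry.** Takemura, Inoue and Nishino [6] prove that shortcut-freeness is coNP-complete and that counting shortcuts is #P-complete, for deterministic maps subject to constraints. Xu [7] studies componentwise value symmetries and the complexity of detecting them. Both concern finite sets of candidate maps. We treat all stochastic maps, and obtain $\exists\mathbb R$-hardness on tasks whose deterministic problem is trivial.

**Universality.** Universality theorems go back to Mnëv [12]. The closest to ours are those for nonnegative matrix factorization [13] and nested polytopes [14]. Our problem is more constrained: the given table must be mapped to *itself*, all but one of its entries are prescribed, and each entry is a uniform distribution. Replacing multiplication by inversion is an idea of Abrahamsen, Adamaszek and Miltzow [9]. The shift construction draws on matrices of displacement rank one [15], and our label encoding uses a one-time pad. Theorem 1 rests on the classical recurrence argument for compact semigroups. Its one-concept case is closely related to the description of input-equivalent channels by their extreme rows [16].

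## 7 Conclusion

For disentangled predictors with exhaustive data, symmetry and redundancy account for all RSs. Once one combination is missing, RSs are as complicated as real polynomial systems, and the deterministic count reveals none of this.

These are worst-case results about well-specified DPL with the normalization of [1]. They do not cover the semantic loss or fuzzy relaxations, and they do not say which optima gradient descent finds. Our construction uses polynomially many labels. We do not know whether a binary label suffices.

**Broader impact.** This work is theoretical. It indicates when a certificate that a task has no deterministic RS should not be read as a guarantee of correct concepts.

## A Proofs

### A.1 Proof of Theorem 1: Exhaustive Data

**Point (*i*).** Write $U(p_1,\dots,p_k)$ for the multilinear extension of $U$ to row vectors of probabilities. A tuple $\mathbf P$ is optimal exactly when
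$$U(p_1P_1,\dots,p_kP_k)=U(p_1,\dots,p_k)\quad\text{for all }p_1,\dots,p_k.$$
The optima therefore form a compact set that contains $\mathbf I$ and is closed under componentwise products.

Fix an optimum $\mathbf P$, and choose $n_1<n_2<\cdots$ with $\mathbf P^{n_i}\to\mathbf Q$. Let $\mathbf S$ be a limit point of $\mathbf P^{\,n_{i+1}-n_i-1}$. Both $\mathbf Q$ and $\mathbf S$ are optima, and $S_jP_j=P_jS_j$ and $S_jP_jQ_j=Q_j$ for all $j$.

Replacing a single argument $p_j$ by $p_jS_jP_j$ does not change $U$: after applying $\mathbf Q$, which preserves $U$, the two argument lists coincide. Consequently,
$$U(p_jP_j,\;p_{-j})=U(p_jP_j,\;p_{-j}S_{-j}P_{-j})=U(p_j,\;p_{-j}S_{-j}).$$
The right side depends on $p_j$ only through $\pi_j(p_j)$. So $\gamma_j(\pi_j(p)):=\pi_j(pP_j)$ is a well-defined affine map of $\Pi_j$. In the same way $S_j$ induces an affine map, and it is inverse to $\gamma_j$. Optimality gives $\hat U\circ\gamma=\hat U$. Thus $\gamma\in\Gamma$ and $\mathbf P\in\mathcal P_\gamma$.

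Conversely, every element of $\mathcal P_\gamma$ is optimal because $\hat U\circ\gamma=\hat U$. The set $\mathcal P_\gamma$ is nonempty because $\gamma_j(U_j(a))\in\Pi_j$. It is rational because $\gamma_j$ permutes the vertices, and each slice is a rational combination of vertices. Distinct elements of $\Gamma$ differ on some slice, so the sets $\mathcal P_\gamma$ are disjoint.

**Point (*ii*).** A redundant value or a nontrivial permutation symmetry gives an RS. Suppose neither exists. Then the slices are distinct vertices, so each $\gamma\in\Gamma$ is a permutation symmetry and hence the identity. The equations of $\mathcal P_{\mathrm{id}}$ then force $\mathbf P=\mathbf I$.

Redundancy is tested by linear programming. To test for symmetries, form a graph with a vertex for each value of each concept $j$, coloured by $j$. Add a vertex for each $\mathbf g$, coloured by $L(\mathbf g)$ and joined to its $k$ values. The colour-preserving automorphisms are exactly the permutation symmetries. The existence of a nontrivial one reduces to graph isomorphism, which is solvable in quasi-polynomial time [8].

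**Point (*iii*).** Measure tables by the largest $\ell_1$ norm of an entry. Applying a stochastic matrix to one concept does not increase this norm. In particular, $\mathsf{res}(\mathbf P^t)\le t\,\mathsf{res}(\mathbf P)$.

Let $\kappa$ be the least distance from a slice to the convex hull of the other slices of its concept, capped at $1$. By (*ii*) it is positive. It is determined by rational linear programs of polynomial size, so $\kappa\ge2^{-\mathrm{poly}(M)}$. For any distribution $p$,
$$\|\pi_j(p)-U_j(a)\|\ge\kappa\,(1-p(a)).\tag{1}$$
Set
$$m=\max_j|\mathcal G_j|,\qquad \eta=\frac1{4kM},\qquad n_0=\Big\lceil\frac{2m}{\kappa\eta}\Big\rceil^{m^2},\qquad \varepsilon_0=\frac{\kappa\eta}{4n_0}.$$

*We first show that $\mathsf{res}(\mathbf P)\le\varepsilon_0$ implies $\mathsf{err}(\mathbf P)\le\eta$.* Fix $j$. By the pigeonhole principle, there are $0\le i<i+h\le n_0$ such that corresponding rows of $P_j^i$ and $P_j^{i+h}$ are within $\ell_1$ distance $\kappa\eta/2$. Applying $P_j^h$ to concept $j$ alone thus moves $\mathbf P^iU$ by at most $\kappa\eta/2$. Since $\|\mathbf P^iU-U\|\le n_0\varepsilon_0$, it moves $U$ by at most $2n_0\varepsilon_0+\kappa\eta/2=\kappa\eta$.

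By (1), $P_j^h(a,a)\ge1-\eta$ for all $a$. Hence every column of $P_j$ has an entry of at least $1-\eta$, and these entries lie in distinct rows. So the rows of $P_j$ are within $2\eta$ of those of a permutation matrix. The resulting tuple of permutations has residual at most $\varepsilon_0+2k\eta<1/M$. Distinct entries of $U$ are at distance at least $1/M$, so this tuple preserves $U$ and is the identity. This proves the implication.

Now let $e=\mathsf{err}(\mathbf P)>0$. If $e>\eta$, then $\mathsf{res}(\mathbf P)>\varepsilon_0\ge\varepsilon_0e$. Otherwise put $t=\lceil1/(4e)\rceil\le1/(2e)$, and start the Markov chain $P_j$ at a value attaining the error $e$. The probability that it changes value exactly once in $t$ steps is at least $te(1-e)^{t-1}\ge3/16>\eta$. So $\mathsf{err}(\mathbf P^t)>\eta$, and therefore $t\,\mathsf{res}(\mathbf P)>\varepsilon_0$. In both cases $e\le\mathsf{res}(\mathbf P)/\varepsilon_0$. ∎

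### A.2 Proof of Proposition 2: Deterministic Shortcuts

A *merge* sends one value of one concept to another value and fixes everything else. All merges can be tested for optimality in polynomial time.

Suppose a deterministic optimum $\alpha$ has $\alpha_j(a)=\alpha_j(a')$ with $a\ne a'$. Name the two values so that $a'$ is not the $j$-th coordinate of the missing combination. If $\mathbf g$ is observed and $g_j=a$, then the combination $\mathbf g'$ obtained by replacing $a$ with $a'$ is observed too. Moreover,
$$U(\mathbf g)=U(\alpha\mathbf g)=U(\alpha\mathbf g')=U(\mathbf g').$$
So the merge $a\mapsto a'$ is optimal.

If no merge is optimal, every deterministic optimum is therefore a tuple of permutations. It preserves the multiset of entries of $U$, so it also preserves the missing entry. The graph test of Appendix A.1 finishes the decision.

Under **A2**, $U(\mathbf g)$ is a point mass. So an optimum can send an observed $\mathbf g$ only to combinations with the same label. Choosing one positive entry in each row of an RS, at least one of them off the diagonal, gives a deterministic RS. ∎

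### A.3 Proof of Theorem 3, First Step: From Matrices to Knowledge

**Proof plan.** We first show that logical knowledge can simulate a matrix equation with prescribed zero patterns. In Appendix A.4 we design an equation whose nontrivial solutions are weighted shifts. In Appendix A.5 we encode $\Phi$ in the weights. Throughout, primes refer to the second concept.

Let $N\ge2$. Let $T$ be a finite set of *states* with a distinguished state $0$, together with a directed acyclic graph on $T\setminus\{0\}$ whose paths have fewer than $N$ edges. Paths with no edges are allowed.

For $0\le r<N$, an *$r$-step matrix* is a nonnegative $T\times T$ matrix $R$ with row sums at most $1$, such that $R(s,t)>0$ only if $t=0$ or there is a path with exactly $r$ edges from $s$ to $t$.

Take a second such set $T'$ and a rational $T\times T'$ matrix $W$. A *solution* is a triple $(r,R,R')$, where $R$ and $R'$ are $r$-step matrices on $T$ and $T'$ and
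$$(RWR'^\top)(s,s')=W(s,s')\qquad\text{for all }(s,s')\ne(0,0).\tag{2}$$

Define $A_s\subseteq T\times\mathbb Z_N$ to consist of all pairs $(0,\tau)$, together with the pairs $(t,\tau)$ for which there is a path with $\tau$ edges from $s$ to $t$. Write $A+r$ for the result of adding $r$ to every $\tau$. Then
$$A_t+r\subseteq A_s\iff t=0\ \text{ or there is a path with $r$ edges from $s$ to $t$}.\tag{3}$$
One direction follows by concatenating paths, and the other from $(t,0)\in A_t$.

Let $\nu(s,t)=|\{\tau:(t,\tau)\in A_s\}|$. In a topological order, $\nu$ is triangular with diagonal $(N,1,\dots,1)$. Choose positive integers $\Lambda$ and $J$ such that
$$\omega=\Lambda\,\nu^{-1}W(\nu'^{-1})^\top$$
has integer entries in $[-J,J]$.

**Lemma 5.** *Given $\omega$, one can construct in time polynomial in $|T|,|T'|,N,J$ a knowledge on two concepts whose value sets contain $T$ and $T'$, with the following properties.*

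(*a*) *The optima $(P,P')$ for the support $\mathcal G\setminus\{(0,0)\}$ are in bijection with the solutions of (2). For fixed $r$, the bijection and its inverse are affine with rational coefficients. The triple $(0,I,I)$ corresponds to $\mathbf I$.*

(*b*) *Such an optimum is also optimal for full support exactly when (2) holds at $(0,0)$ as well.*

(*c*) *If $r\ne0$, then $P(0,0)=R(0,0)$ and all other diagonal entries of $P$ vanish, and likewise for $P'$.*

*Proof.* **The knowledge.** Put $q=2JN|T||T'|$. Partition $\mathbb Z_q$ into cells $E(t,t',\tau)$ of size $2J$, indexed by $T\times T'\times\mathbb Z_N$. In each cell, give the sign $\mathrm{sg}(e)=+1$ to $J+\omega(t,t')$ elements $e$, and $-1$ to the rest.

The first concept has three kinds of values:

- the *states* $s\in T$;
- the *atoms* $(t,\tau,x)\in T\times\mathbb Z_N\times\mathbb Z_q$;
- the *clocks* $\star_i$, for $i\in\mathbb Z_N$.

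Adding $i$ to an atom means adding $i$ to $\tau$. For an atom $c$ let $B_c=\{c\}$, and for a state $s$ let $B_s=A_s\times\mathbb Z_q$. Let $h_c$ be the uniform distribution on $B_c$. The second concept is built from $T'$ in the same way.

The label set is the disjoint union of $\mathbb Z_N$, the atoms of the first concept, the atoms of the second, and $\mathcal Y_0=\{\pm1\}\times\mathbb Z_q^2$. For non-clock values $c,c'$, set
$$L(\star_i,\star_j)=\{i-j\},\qquad L(c,\star_j)=B_c+j,\qquad L(\star_i,c')=B'_{c'}+i .$$
For two atoms, set
$$L\big((t,\tau,x),(t',\tau',x')\big)=\{(\mathrm{sg}(e),\,x+e,\,x'+e):e\in E(t,t',\tau-\tau')\}.$$
For a state and an atom, in either order, $L(c,c')$ is the union of these sets over $B_c\times B'_{c'}$. For two states, $L(s,s')=\mathcal Y_0$.

**Averaging over atoms.** For non-clock values, let $H(c,c')$ be the mean of $U(\sigma,\sigma')$ for independent $\sigma\sim h_c$ and $\sigma'\sim h'_{c'}$.

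Suppose $c$ is a state and $c'$ is an atom. Different elements of $A_c$ select different cells, and all cells have the same size. So in a draw from $H(c,c')$, the pair $(e,x)$ is uniform on its range. As $x'$ is fixed, the label is an injective function of $(e,x)$. Hence $H(c,c')=U(c,c')$. By symmetry, $H=U$ whenever at least one argument is an atom.

For two states, $(x+e,x'+e)$ is uniform and independent of $e$. The mean of $\mathrm{sg}(e)$ is the average of $\omega/J$ over $A_s\times A'_{s'}$, and $\nu\omega\nu'^\top=\Lambda W$. Therefore
$$H(s,s')=U(s,s')+\frac{\Lambda W(s,s')}{J|A_s||A'_{s'}|}\,\chi,\qquad\text{where }\chi(\epsilon,\cdot,\cdot)=\frac{\epsilon}{2q^2}.\tag{4}$$

**Equations at two clocks.** Only a pair of clocks with difference $i-j$ admits the label $i-j$. Choose $\star_r$ in the support of $P'(\star_0,\cdot)$. The equations at $(\star_i,\star_0)$ give $P(\star_i,\star_{i+r})=1$. The remaining ones then give $P'(\star_j,\star_{j+r})=1$. Conversely, any common rotation $r$ satisfies all these equations.

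**Equations at one clock.** Given $r$, the equations at $(c,\star_j)$ say exactly that $P(c,\cdot)$ puts no mass on clocks and that
$$\sum_{\hat c}P(c,\hat c)\,h_{\hat c}(\sigma-r)=h_c(\sigma)\qquad\text{for every atom }\sigma.\tag{5}$$
For an atom $c$, this means $P(c,c-r)=1$. For states, put $R(s,t)=P(s,t)|A_s|/|A_t|$. Then (5) reads
$$|B_s|\,P(s,\sigma-r)=\mathbb 1[\sigma\in B_s]-\sum_tR(s,t)\,\mathbb 1[\sigma\in B_t+r].\tag{6}$$
By (3), and because every $B_t+r$ contains $B_0$, the right side is nonnegative for all $s,\sigma$ exactly when $R$ is an $r$-step matrix. In that case (6) determines the remaining entries of $P$. Summing (5) over $\sigma$ shows that its rows sum to $1$. The same holds for $P'$ and $R'$.

Thus the pairs $(P,P')$ that satisfy all equations involving a clock correspond exactly to triples $(r,R,R')$ with $R$ and $R'$ both $r$-step matrices.

**The remaining equations.** On pairs of atoms, $U$ is invariant under adding the same $r$ to both. So (5) implies $\mathbf PH=H$. Since atoms map to atoms, optimality holds at every non-clock pair that contains an atom. At two states, (4) gives
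$$(\mathbf PU)(s,s')=U(s,s')+\frac{\Lambda\,(W-RWR'^\top)(s,s')}{J|A_s||A'_{s'}|}\,\chi.\tag{7}$$
This proves (*a*) and (*b*). For (*c*), a nonzero rotation moves every clock and every atom, and acyclicity gives $R(s,s)=0$ for $s\ne0$. ∎

### A.4 Proof of Theorem 3, Second Step: Weighted Shifts

Let $n\ge3$ and $N=n+1$. Put $b_l=(N-l)/n$ for $1\le l\le n$, and $\rho_l=b_l/b_{l-1}$ for $2\le l\le n$. Note that $b_1=1$ and $\rho_2=b_2$.

Call $z=(z_2,\dots,z_n)$ *admissible* if it is positive, $z_2=1$, and $\rho_lz_l$ is non-increasing in $l$. Admissible vectors form a convex set. We write $1/z$ for the coordinatewise inverse. For $w\in\mathbb R^n$, define the weighted shift
$$S_zw=(z_2w(2),\dots,z_nw(n),0).$$

Let $\mathcal F$ be a nonempty finite family of simplices with rational admissible vertices. Besides $0$, the set $T$ contains the following states. Each carries a vector in $\mathbb R^n$.

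| State | Vector | Edges to |
|---|---|---|
| *chain* $i$, for $1\le i\le n$ | $w_i=(b_1,\dots,b_i,0,\dots,0)$ | $1,\dots,i-1$ |
| *helper* $(\Sigma,\zeta)$, for each vertex $\zeta$ of each $\Sigma\in\mathcal F$ | $S_\zeta w_n/b_2$ | $1,\dots,n-1$ |
| *test* $\Sigma$, for each $\Sigma\in\mathcal F$ | $w_n$ | the helpers of $\Sigma$ |

All paths have at most $n<N$ edges. Each of these vectors has first coordinate $1$. All coordinates lie in $[0,1]$, since coordinate $l<n$ of a helper's vector is $b_l\rho_{l+1}\zeta_{l+1}/\rho_2\le b_l$.

Put $w_0=0$ and $u_0=N$, and put $u_s=1$ for $s\neq0$. Build $T'$ in the same way from a second family $\mathcal F'$, and define
$$W(s,s')=u_su_{s'}+3\langle w_s,w_{s'}\rangle .$$

**Lemma 6.** *The solutions of (2) are $(0,I,I)$ and exactly one triple $(1,R,R')$ for each point of*
$$Z=\Big\{z\in\bigcap\mathcal F:\ 1/z\in\bigcap\mathcal F'\Big\}.$$
*In that triple, $R$ is affine in $z$ and $R'$ is affine in $1/z$, with rational coefficients. Moreover, $R(l,l-1)=\rho_lz_l$ for $2\le l\le n$, and $R(0,0)=R'(0,0)=1/2$.*

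*Proof.* Let $\theta=R(0,0)$ and $\theta'=R'(0,0)$. For $s\ne0$, put
$$\bar w_s=\sum_tR(s,t)w_t,\qquad \mu_s=\sum_{t\ne0}R(s,t)=\bar w_s(1),$$
and define $\bar w'_{s'}$ and $\mu'_{s'}$ from $R'$ in the same way. Equation (2) at $(s,0)$ and $(0,s')$ says
$$NR(s,0)+\mu_s=1/\theta',\qquad NR'(s',0)+\mu'_{s'}=1/\theta .\tag{8}$$
In particular, $\theta,\theta'>0$. Given (8), the conditions on the row sums become
$$\mu_s\le(N-1/\theta')/n,\qquad\mu'_{s'}\le(N-1/\theta)/n,\tag{9}$$
and the remaining equations become
$$\langle\bar w_s,\bar w'_{s'}\rangle=\langle w_s,w_{s'}\rangle-\Delta\quad(s,s'\ne0),\qquad\text{where }\Delta=\frac13\Big(\frac1{\theta\theta'}-1\Big).\tag{10}$$
Write $F_i=\sum_{l\le i}b_l^2$. For chain states, $\langle w_i,w_j\rangle=F_{\min(i,j)}$.

**Case $r\ge2$.** No path with $r$ edges leaves state $1$ or state $2$, so $\bar w_1=\bar w_2=0$. Then (10) gives $F_1=\Delta=F_2$, which is impossible.

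**Case $r=0$.** Here $\bar w_s=R(s,s)w_s$. On the chain, (10) gives
$$R(i,i)R'(j,j)=1-\Delta/F_{\min(i,j)}.$$
This matrix has rank at most one. Its principal minor on $\{i,i+1\}$ is
$$\Delta\,(1-\Delta/F_i)\,(1/F_i-1/F_{i+1}).$$
Taking $i=1$ and $i=2$ shows that $\Delta=0$, so $\theta=\theta'=1$. Since $\langle w_s,w_{s'}\rangle\ge1$ for $s,s'\neq0$, (10) forces $R(s,s)=R'(s',s')=1$. Thus $R=I$ and $R'=I$.

**Case $r=1$: necessity.** We have $\bar w_1=\bar w'_1=0$, so $\Delta=1$ and $\theta\theta'=1/4$. For $2\le i\le n$, let $d_i=\bar w_i-\bar w_{i-1}$ and $d'_i=\bar w'_i-\bar w'_{i-1}$. These vectors are supported on the first $i-1$ coordinates. Taking differences in (10) gives
$$\langle d_i,d'_j\rangle=b_i^2\,\mathbb 1[i=j].$$
Drop the last coordinate, and let $D$ and $D'$ be the lower triangular matrices with rows $d_i$ and $d'_i$. Then $DD'^\top$ is diagonal and invertible. So $D$ is also upper triangular, and both matrices are diagonal. Writing $\mathbf e_l$ for the unit vectors, we obtain
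$$d_i=z_ib_i\,\mathbf e_{i-1},\qquad d'_i=(b_i/z_i)\,\mathbf e_{i-1}$$
for some $z_i\neq0$. Each $z_i$ is positive, because $z_ib_i=\bar w_i(i-1)\ge0$.

For any $s\ne0$, (10) gives $\langle\bar w_s,d'_l\rangle=b_lw_s(l)$. Also $\bar w_s(n)=0$, because no edge ends at a state whose last coordinate is nonzero. The same holds for the second concept. Hence
$$\bar w_s=S_zw_s,\qquad\bar w'_{s'}=S_{1/z}w_{s'}.\tag{11}$$

Add the two inequalities (9) at $s=s'=2$. Since $1/\theta+1/\theta'\ge2/\sqrt{\theta\theta'}=4$, we get
$$2b_2\le b_2\Big(z_2+\frac1{z_2}\Big)\le\frac{2N-1/\theta-1/\theta'}{n}\le\frac{2N-4}n=2b_2 .$$
Equality holds throughout, so $z_2=1$ and $\theta=\theta'=1/2$.

At a test state $\Sigma$, (11) says that
$$z=\sum_\zeta\frac{R(\Sigma,(\Sigma,\zeta))}{b_2}\,\zeta.\tag{12}$$
The coefficients sum to $1$, because $z_2=\zeta_2=1$. So $z\in\Sigma$, and the coefficients are its barycentric coordinates. The same argument applies to $1/z$ and $\mathcal F'$. Thus $z\in Z$.

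**Case $r=1$: existence and uniqueness.** Let $z\in Z$. Both $z$ and $1/z$ are admissible, by convexity. Set $\theta=\theta'=1/2$. We show that (11) determines nonnegative entries $R(s,t)$ for $s,t\ne0$. For test states, use (12).

For the other states, consider a vector $v$ supported on the first $i-1$ coordinates. It has a unique expansion in $w_1,\dots,w_{i-1}$. The coefficients are nonnegative exactly when $v(l)/b_l$ is nonnegative and non-increasing in $l$. For $v=S_zw_s$, the nonzero values of $v(l)/b_l$ are
$$\rho_{l+1}z_{l+1}\quad(l<i)\qquad\text{for chain state }i,$$
$$(\rho_{l+1}z_{l+1})(\rho_{l+2}\zeta_{l+2})/b_2\quad(l\le n-2)\qquad\text{for helper }(\Sigma,\zeta).$$
Both sequences are non-increasing by admissibility. The expansion for chain state $l$ gives $R(l,l-1)=\rho_lz_l$.

In every row, $\mu_s=w_s(2)\le b_2$. So (9) holds, and (8) determines a nonnegative $R(s,0)$. All entries are affine in $z$. Construct $R'$ from $1/z$ in the same way. Finally,
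$$\langle S_zw_s,S_{1/z}w_{s'}\rangle=\langle w_s,w_{s'}\rangle-1,$$
which is (10). ∎

### A.5 Proof of Theorem 3, Third Step: Encoding the System

**Linear conditions.** Let $\Phi$ have $d\ge1$ variables, and put $n=3d+2$ and $\delta=1/(100n^3)$. Fix $z_2=1$, and name the other coordinates $z_i^+,z_i^-,z_i^\circ$ for $1\le i\le d$. On $z$, impose
$$|z_i^+-1|\le\delta,\qquad z_i^++z_i^-=2\qquad\text{for every }i,$$
and one further condition for each equation of $\Phi$:

| Equation | Condition on $z$ |
|---|---|
| $\xi_i=1$ | $z_i^+=1+\delta$ |
| $\xi_i+\xi_j=\xi_l$ | $z_i^++z_j^+-z_l^+=1$ |
| $\xi_i^2=\xi_j$ | $1-z_i^\circ=\delta(z_j^+-1)$ |

On $z'=1/z$, impose $z_i'^++z_i'^-=2z_i'^\circ$ for every $i$.

Write $z_i^+=1+\delta\xi_i$. Then $z_i^-=1-\delta\xi_i$, and the condition on $z'$ says $z_i^\circ=1-\delta^2\xi_i^2$. So the positive vectors satisfying all conditions are exactly the points $z(\xi)$ given by
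$$z_i^\pm=1\pm\delta\xi_i,\qquad z_i^\circ=1-\delta^2\xi_i^2,\qquad\xi\in V(\Phi).\tag{13}$$
For every $\xi\in[-1,1]^d$, both $z(\xi)$ and its inverse lie in the box $\mathcal B=\{z:z_2=1,\ |z_l-1|\le2\delta\text{ for all }l\}$.

**Simplices.** Each condition consists of one or two inequalities of the form
$$\ell(z)=\ell_0+\sum_{l\ge3}\ell_l(z_l-1)\ge0,$$
with $z'$ in place of $z$ for the conditions on $z'$. All coefficients lie in $\delta\mathbb Z$, and we have $|\ell_0|\le\delta$, $\sum_{l\ge3}|\ell_l|\le4$, and $|\ell_p|=1$ for some $p\ge3$. This remains true when indices in an equation of $\Phi$ coincide.

On the hyperplane $z_2=1$, use the affine coordinates $\lambda_p=\ell(z)$ and $\lambda_l=z_l-1+2\delta$ for $l\ge3$, $l\ne p$. Define the simplex
$$\Sigma_\ell=\Big\{\lambda\ge0,\ \textstyle\sum_l\lambda_l\le9n\delta\Big\}.$$
On $\mathcal B$, every $\lambda_l$ is at most $9\delta$. Therefore
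$$\mathcal B\cap\{\ell\ge0\}\subseteq\Sigma_\ell\subseteq\{\ell\ge0\}.\tag{14}$$

A vertex $\zeta$ of $\Sigma_\ell$ has coordinates in $\delta^2\mathbb Z$. It satisfies $|\zeta_l-1|\le9n\delta$ for $l\ne p$, and $|\zeta_p-1|\le37n\delta\le1/(2n^2)$. Hence
$$\frac{\zeta_l}{\zeta_{l+1}}\ge1-\frac1{n^2}\ge1-\frac1{(N-l)^2}=\frac{\rho_{l+1}}{\rho_l}\qquad(2\le l<n),$$
so $\zeta$ is admissible.

Let $\mathcal F$ consist of the simplices for the conditions on $z$, and $\mathcal F'$ of those for the conditions on $z'$. By (14), the set $Z$ of Lemma 6 is exactly the set of points (13).

**Size.** There are polynomially many states. Every coordinate of every $w_s$ is a multiple of $1/\Lambda_0$, where $\Lambda_0=n(n-1)/\delta^2$. So $\Lambda_0^2W$ has polynomially bounded integer entries.

The matrix $N\nu^{-1}$ is integral, since $\nu$ is a unitriangular integer matrix with column $0$ multiplied by $N$. Its entries are also polynomially bounded. Indeed, on the chain we have $\nu(i,i)=1$ and $\nu(i,l)=i-l$ for $l<i$. This block is triangular Toeplitz, and its inverse has generating series
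$$\Big(1+\frac X{(1-X)^2}\Big)^{-1}=1-\frac{X(1+X)}{1+X^3},$$
whose coefficients lie in $\{0,\pm1\}$. To solve $\nu\varphi=f$, set $\varphi(0)=f(0)/N$ and apply this inverse to $f-f(0)$ on the chain. Then substitute once for the helpers and once for the tests. Each stage increases magnitudes by at most a polynomial factor.

The same holds for $\nu'$. We may therefore take $\Lambda=N^2\Lambda_0^2$ and a polynomially bounded $J$. The construction of Lemma 5 then runs in polynomial time.

**Conclusion.** Take $\mathbf g^0=(0,0)$. By Lemma 5(*a*) and Lemma 6, the RSs are in bijection with $V(\Phi)$. The map from $\xi$ to $(P,P')$ is rational and has no poles on $V(\Phi)$. Its inverse is affine, by (13) and $R(l,l-1)=\rho_lz_l$. This proves (*ii*).

Every such RS has $(RWR'^\top)(0,0)=N^2/4\ne W(0,0)$, so Lemma 5(*b*) gives (*i*).

By Lemma 5(*c*), $P(0,0)=P'(0,0)=1/2$, and all other diagonal entries vanish. Every observed combination has a coordinate other than the state $0$, which gives (*iii*). ∎

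### A.6 Proof of Corollary 4: Hardness, Topology and Near-Optimal Predictors

**Reduction to basic systems.** Basic equations define the constants $1$ and $0$, the latter by $\xi+\xi=\xi$. From $a,b\in[-1,1]$, they uniquely define $-a$, $a/2$, $(a+b)/2$, $a^2$ and
$$ab=\Big(\frac{a+b}2\Big)^2-\Big(\frac{a-b}2\Big)^2,$$
with all intermediate values in $[-1,1]$. By induction, they define $2^{-t}f$ for any integer polynomial $f$ and all large enough $t$. The inequality $a\ge0$ is imposed by a new variable $\xi$ with $\xi+a=1$.

So every subset of a cube $[-1,1]^p$ defined by finitely many inequalities $f\ge0$ is the bijective projection of some $V(\Phi)$. The auxiliary variables are polynomials in the original ones, with rational coefficients.

**Point (*i*).** Membership in $\exists\mathbb R$ holds because the conditions for an RS are polynomial constraints of degree at most two, together with $\mathsf{tr}\,P+\mathsf{tr}\,P'<|\mathcal G_1|+|\mathcal G_2|$.

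For hardness, we use [9, Theorem 7]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Divide each variable by $2$. Each equation and each range constraint then costs a constant number of basic equations. Now apply Theorem 3.

**Point (*ii*).** A simplicial complex on $p$ vertices is realized by the conditions $\xi\ge0$, $\sum_i\xi_i=1$, and $\prod_{i\in F}\xi_i=0$ for every non-face $F$. Apply the reduction above and Theorem 3.

**Point (*iii*).** After scaling by a rational number, $\alpha$ is the only point of $[-1,1]$ satisfying its minimal polynomial and two suitable rational inequalities. The corresponding $V(\Phi)$ is a single point whose coordinates generate $\mathbb Q(\alpha)$. The bijection of Theorem 3 preserves the generated field.

**Point (*iv*).** Consider the system
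$$\xi_1=1,\qquad\xi_2+\xi_2=\xi_1,\qquad\xi_i^2=\xi_{i+1}\ \ (2\le i<d),\qquad\xi_d+\xi_d=\xi_d .$$
All equations but the last force $\xi_d=2^{-2^{d-2}}$. So $V(\Phi)$ is empty, and the task has no RS.

Let $\xi$ solve all equations but the last, and put $z=z(\xi)$. Then $1/z\in\bigcap\mathcal F'$, and $z$ lies in every simplex of $\mathcal F$ except the simplex $\Sigma$ for the inequality $z_d^+\le1$. Replacing $z_d^+$ by $1$ gives a point $\hat z\in\Sigma$, by (14).

Construct $R$ and $R'$ as in Lemma 6, but use $\hat z$ in (12) for the single row $\Sigma$. These are $1$-step matrices satisfying (8). Equation (11) fails only in one coordinate of $\bar w_\Sigma$, and by at most $\delta\xi_d$. Every $\bar w'_{s'}$ has coordinates in $[0,1]$. So the two sides of (2) differ by at most $3\delta\xi_d\le\xi_d$ at every pair other than $(0,0)$.

Let $\mathbf P$ be the corresponding pair of stochastic matrices from the proof of Lemma 5. It reproduces $U$ except possibly at pairs of states. The coefficient of $\chi$ in (4) is the mean of a sign, and $W\ge1$. Hence $\Lambda/(J|A_s||A'_{s'}|)\le1$. By (7), at each observed pair of states,
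$$(\mathbf PU)(s,s')=U(s,s')+\eta\chi\qquad\text{for some }|\eta|\le\xi_d\le\tfrac12 .$$
The $\ell_1$ distance from $U(s,s')$ is $|\eta|$, and the Kullback–Leibler divergence is $-\frac12\ln(1-\eta^2)\le\eta^2$. This gives both bounds. The proof of Lemma 5(*c*) applies unchanged, so $\mathbf P$ never predicts the correct concept vector at an observed combination. ∎
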